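# Monte-Carlo Tree Search with $K$ Actions and $M$ Successors Needs $\max(K,M)^{H+o(H)}$ Trajectories at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo Tree Search (MCTS) evaluates a state by simulating trajectories that all start from it. With $K$ actions, at most $M$ successors per action and depth $H$, the tree can have $(KM)^H$ leaves. Existing worst-case guarantees for such algorithms are at least of that order.

We determine the optimal exponential rate. Fix $K\ge2$, $M\ge1$ and an accuracy $\varepsilon\in(0,1/2)$, and let returns lie in $[0,1]$. As $H\to\infty$, the minimax number of trajectories is $\max(K,M)^{H+o(H)}$. This holds for estimating the root value, for choosing a root action, and for learning a whole policy. When $K=M$, it is essentially the square root of the size of the tree.

The upper bound is $C(\max(K,M)+\delta)^H\varepsilon^{-q}$ for every $\delta>0$, where $C$ and $q$ depend on $K,M,\delta$ and are very large. It requires no gap assumption and no restart from an inner node.

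## 1 Introduction

Monte-Carlo Tree Search plans by playing trajectories from the current state and backing up their returns. UCT (Kocsis and Szepesvári, 2006) backs up averages, and Power-UCT (Dam et al., 2020) backs up power means. Building on Shah et al. (2022), Dam, Maillard and Kaufmann (2024) studied power means in stochastic Markov Decision Processes (MDPs) and gave a rate $\mathcal O(n^{-1/2})$ for the root value after $n$ trajectories. Their approach has since been extended to continuous problems and to graphs (Dam, 2026; Tran et al., 2026).

The constant in this rate depends on the tree, so the rate does not tell us how many trajectories are needed before the estimate is useful. That number can be huge. With averages and the same form of bonus, the time to reach the best leaf can be doubly exponential in the depth $H$ (Coquelin and Munos, 2007; Orseau and Munos, 2024).

The best worst-case guarantees we know of scale with the size $(KM)^H$ of the tree. They include those of BRUE (Feldman and Domshlak, 2014) and MDP-GapE (Jonsson et al., 2020). General bounds for learning in trees are also at least linear in the size of the tree (Fiegel et al., 2023; Shah et al., 2026). The standard lower bound is only of order $K^H$ (Kearns et al., 2002; Krishnamurthy et al., 2016).

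A simulator that can be restarted at any visited state removes the dependence on $M$ (Kearns et al., 2002; Grill et al., 2016; Beck et al., 2023). Trajectories give no such access. The visits of a node are divided among $K$ actions and then among $M$ successors, so each level appears to cost a factor $KM$.

We show that only the larger of the two factors has to be paid. We make three contributions, all for fixed $K$ and $M$ and returns in $[0,1]$.

1. We give an algorithm that estimates the root value and learns a policy to expected accuracy $\varepsilon$ from $C(\max(K,M)+\delta)^H\varepsilon^{-q}$ trajectories. Here $\delta>0$ is arbitrary and $C,q$ depend on $K,M,\delta$ (Theorem 4).
2. We prove that the base $\max(K,M)$ is optimal for every fixed $\varepsilon<1/2$, under both performance criteria of Dam et al. (2024) (Theorem 5).
3. The main step shows that, when no path is too likely, inspecting $e^{o(H)}$ policies is enough to find one that is optimal up to any fixed accuracy (Theorem 2).

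The proofs use several known tools:

- exponential weights (Freund and Schapire, 1997);
- the second moment method on trees (Lyons, 1990);
- the performance difference identity (Kakade and Langford, 2002);
- moment matching, as in Raskhodnikova et al. (2009).

Passing from a weak to a strong guarantee is in the spirit of boosting (Schapire, 1990). Our pigeonhole argument over scales resembles strong regularity (Alon et al., 2000). The final gain in accuracy follows the multilevel idea of Giles (2008).

## 2 Setting

**Markov Decision Process.** We consider $H$ steps from a state $s_0$. Each state has $K\ge2$ actions, and each action has at most $M\ge1$ successors, with unknown probabilities. The *return* of a trajectory is its sum of rewards, discounted or not, including any playout at depth $H$. We assume that it lies in $[0,1]$.

We write $V^\star$ and $Q^\star(a)$ for the optimal root values of this depth-$H$ problem, and $V^\pi$ for the value of a policy $\pi$.

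**Monte-Carlo Tree Search.** An algorithm adaptively plays trajectories of length $H$ from $s_0$. The nodes of the tree are histories. The setting therefore also covers partially observable problems with $M$ observations per step, a terminal reward, and any number of hidden states.

**Formalization.** The algorithm knows $K,M,H,\varepsilon$. It outputs an estimate $\widehat V\in[0,1]$, an action $\widehat a$, or a possibly randomized, history-dependent policy $\widehat\pi$. We consider the criteria

$$|\mathbb E\widehat V-V^\star|\le\varepsilon,\tag{1}$$

$$\mathbb E[V^\star-Q^\star(\widehat a)]\le\varepsilon,\tag{2}$$

$$\mathbb E|\widehat V-V^\star|\le\varepsilon\quad\text{and}\quad\mathbb E[V^\star-V^{\widehat\pi}]\le\varepsilon.\tag{3}$$

The first two are those of Dam et al. (2024), applied to the depth-$H$ problem. The third implies both.

Let $n_i(H,\varepsilon)$ be the least number of trajectories with which some algorithm meets criterion $(i)$ on every such MDP. Throughout, $\lambda=\max(K,M)$.

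## 3 Multiscale Policy Search

We describe the algorithm in a model where one query inspects a whole policy. Section 4.2 implements a query with roughly $\lambda^H$ trajectories.

### 3.1 Generic search with policy queries

Fix constants $A\ge1$ and $B\ge K$. In Sections 3 and 4.1, all other constants may depend on $K,A,B$.

**Definition 1.** A *spread tree* has all its leaves at the same depth, with a reward in $[0,1]$ at each leaf. Each inner node has $K$ actions, and each action has $B$ successors, possibly of probability zero. Whenever $y$ lies $j$ levels below $x$, the product $P(y|x)$ of the transition probabilities from $x$ to $y$ satisfies
$$P(y|x)\le AK^{-j}.$$

Let $V(x)$ be the optimal value of a node $x$. Let $\pi^\star$ be a deterministic policy that is optimal at every node. The *height* of a node is its distance to the leaves.

The next $j$ levels below $x$ form a *block*, and a *$j$-policy* is a deterministic policy on this block. There are at most $N_j=K^{(KB)^j}$ such policies. The *endpoints* of a $j$-policy $\pi$ are the nodes $j$ levels below $x$ that are consistent with it. For a function $f$ on that level, we write
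$$\pi f=\sum_{y\text{ endpoint of }\pi}P(y|x)f(y).$$

A *query at $x$* names a deterministic policy from $x$ to the leaves. It returns all transition probabilities and leaf rewards along that policy.

One query at $x$ can carry out one query at every endpoint of a $j$-policy simultaneously. So if each $f(y)$ can be computed with $n\ge1$ adaptive queries at $y$, then:

- **(P1)** $n$ queries at $x$ give $f$ on all endpoints of one $j$-policy, with their probabilities;
- **(P2)** $K^jn$ queries at $x$ give $f$ and the probabilities on the whole block, by using the $K^j$ fixed action sequences.

Each node has its own independent random bits, which are reused if a computation is repeated.

Every estimate below is zero, an exact value, or a maximum of numbers $\pi f$ in which $f$ is again such an estimate. It therefore comes with a policy whose value is at least the estimate. In particular, it never exceeds $V(x)$.

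### 3.2 Multiscale Policy Search

Each node has estimates $L_1(x)\le L_2(x)\le\cdots$, indexed by *rounds* and computed on demand. We set $L_k=0$ for $k\le0$. The algorithm uses two subroutines.

- $\mathrm{Hedge}(\sigma)$ is the exponential weights rule, tuned for gains in $[0,\sigma]$ (Lemma 2).
- $\mathrm{Improve}(f,g)$ knows an old estimate $f$ on a whole block and reads a newer estimate $g$ along few policies (Lemma 1).

Given $\delta,\eta\in(0,1)$, put $T=\lceil4/\eta\rceil$ and $\sigma_0=1$. Choose $J_*$ such that
$$\sum_{J\ge J_*}(1+2Je^{\delta J})e^{-2\delta J}\le1.\tag{4}$$
Table 1 defines $T$ groups $\mathcal J_1,\dots,\mathcal J_T$ of block lengths, which we call *scales*. Let $\bar J$ be the largest scale.

**Table 1: Algorithmic constants, chosen in this order for $r=1,\dots,T$.**

| Constant | Choice |
|---|---|
| $\gamma_r$ | $\eta\sigma_{r-1}$ |
| $c_r,\ J_0(r)$ | given by Lemma 1 for $(\delta,\gamma_r,\eta)$ |
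| $W_r$ | $2+\lceil2/c_r\rceil$ |
| $\mathcal J_r$ | a set of $\lceil4(W_r+1)/(\eta c_r)\rceil$ powers of two, all larger than $J_*$, $J_0(r)$ and the earlier scales |
| $\sigma_r$ | $\eta^2/\log N_{\max\mathcal J_r}$ |

> **Algorithm 1: round $k\ge1$ at a node $x$.**
>
> If $x$ has height less than $\bar J$, compute $L_k(x)=V(x)$ exhaustively.
>
> Otherwise, do the following for every $r$ and every $J\in\mathcal J_r$. Here $L_k$ without an argument denotes the estimates $J$ levels below $x$.
>
> 1. Compute $\Lambda_{J,k}=\mathrm{Improve}(L_{k-J},L_k)$ with parameters $(\delta,\gamma_r,\eta)$.
> 2. Draw a $J$-policy $\pi_{J,k}$ from $\mathrm{Hedge}(\sigma_r)$. There is one copy of Hedge for each $J$ and each residue of $k$ modulo $J$.
>
> Set $L_k(x)=\max\{L_{k-1}(x),\ \max_J\Lambda_{J,k},\ \max_J\pi_{J,k}L_k\}$.
>
> Round $k$ is *quiet* at scale $J$ if $\max_\pi\pi L_k-L_{k-J}(x)\le\sigma_r$, and *loud* otherwise. The gain of $\pi$ for Hedge is $(\pi L_k-L_{k-J}(x))_+$ in a quiet round and zero in a loud round. These gains are not needed until round $k+J$.

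## 4 Theoretical analysis

We first bound the number of queries on spread trees, and then return to trajectories in arbitrary MDPs.

### 4.1 Search with policy queries

The first result is a guarantee for a power mean of small order. For small $\alpha$, the $\alpha$-th power of an average over successors is close to the $\alpha$-th power of their maximum. On this scale, finding a few good successors is almost as useful as finding all of them.

**Theorem 1.** For all $\delta,\gamma\in(0,1)$ there are $\alpha\in(0,1)$ and $H_0$ such that, on every spread tree of height $H\ge H_0$, at most $e^{\delta H}$ queries give a policy $\widehat\pi$ with
$$\mathbb E\big[(V^{\widehat\pi})^\alpha\big]\ge V^\star-\gamma.$$

This policy may have small value, but the bound does not deteriorate with $H$. The same holds for improvements over a baseline.

**Lemma 1.** For all $\delta,\gamma,\eta\in(0,1)$ there are $c\in(0,\gamma)$, $J_0$ and a procedure Improve with the following properties.

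Consider a block of $J\ge J_0$ levels of a spread tree, with known probabilities. Let $0\le f\le g\le1$ be functions on its last level, with $f$ known. The procedure reads $g$ on the endpoints of at most $e^{\delta J}$ policies. It returns a number $\Lambda\ge\max_\pi\pi f$, equal to $\pi f$ or $\pi g$ for a known $\pi$. Moreover,
$$\pi^\star g\ge\pi^\star f+\gamma\quad\Longrightarrow\quad\mathbb P(\Lambda\ge\pi^\star f+c)\ge1-\eta.$$

Both results are proved in Appendix D. We now turn them into near-optimality.

**Theorem 2.** For all $\delta,\varepsilon\in(0,1)$ there is $H_0$ such that, on every spread tree of height $H\ge H_0$, at most $e^{\delta H}$ queries give a policy with $\mathbb EV^{\widehat\pi}\ge V^\star-\varepsilon$.

The idea is to measure how many rounds a node lags behind its descendants. Hedge removes the lag where the estimates grow by small steps. If a large step is delayed, Improve releases a fixed part of it early, so the sequence $L_k(x)$ has two separate rises close together. A bounded monotone sequence can show this pattern at only a few scales.

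*Proof.* Run Algorithm 1 with $\eta=\varepsilon\delta/(6\log K)$. We prove the claim with $4\delta$ in place of $\delta$.

**Step 1: cost.** Let $\mathrm{cost}(h,k)$ be the number of queries needed to compute $L_1,\dots,L_k$ at height $h$. Set it to $1$ for $k\le0$.

At scale $J$, we obtain all rounds up to $k-J$ on the whole block by (P2). This also gives every Hedge gain needed so far. Each of the last $J$ rounds uses (P1) at most $e^{\delta J}+1$ times. Thus, for $h\ge\bar J$ and $k\ge1$,
$$\mathrm{cost}(h,k)\le\sum_J\Big[K^J\mathrm{cost}(h-J,k-J)+2Je^{\delta J}\mathrm{cost}(h-J,k)\Big].$$
By (4) and induction on $h$,
$$\mathrm{cost}(h,k)\le K^{\bar J+k}e^{2\delta h}\qquad(k\ge-\bar J).\tag{5}$$

**Step 2: the lag at one scale.** Define
$$\Phi(x)=\sum_{k\ge1}\big(V(x)-L_k(x)\big).$$
Since $L_k(x)\ge\max_\pi\pi L_{k-J}$, induction shows that $L_k(x)=V(x)$ once $k$ exceeds the height of $x$. So the sum is finite.

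Fix $x$ of height $h\ge\bar J$, and condition on all random bits strictly below $x$. Fix $J\in\mathcal J_r$, and drop the index $r$ from $\gamma,c,W$. Write
$$F_k=L_k(x),\qquad G_k=\pi^\star L_k,\qquad D_k=F_{k+J}-F_{k-J}.$$
The sequences $F$ and $G$ are nondecreasing with values in $[0,1]$, and
$$G_k\le\max_\pi\pi L_k\le F_{k+J}.\tag{6}$$

Put $S=\sum_k(F_{k-J}-G_k)_+$. Since $V(x)=\pi^\star V$,
$$\Phi(x)-\pi^\star\Phi=\sum_k(G_k-F_k)=\sum_k\big(\max\{G_k,F_{k-J}\}-F_k\big)-S.\tag{7}$$
All summands vanish outside $1\le k\le h$.

*Quiet rounds.* Let $z_k$ be the vector of Hedge gains. We have $F_k\ge F_{k-J}+z_k(\pi_{J,k})$. So the $k$-th term of the last sum in (7) is at most $z_k(\pi^\star)-z_k(\pi_{J,k})$.

By (6), $\max z_k\le D_k$, and the $D_k$ sum to at most $2$ over each residue class modulo $J$. Lemma 2 bounds the expected contribution of one class by $\sqrt{\sigma_r\log N_J}\le\eta$. Quiet rounds therefore contribute at most $\eta J$ in expectation.

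*Loud rounds.* Here $D_k>\sigma_r$ by (6). The $k$-th term is at most $X_k=(G_k-F_k)_+$, and (6) gives
$$X_k\le F_{k+J}-F_k,\qquad X_k\le G_k-G_{k-J}.$$
Each right-hand side sums over $k$ to at most $J$. We assign every loud round to the first of the following cases that applies.

(i) $D_k<\sigma_{r-1}$. These rounds contribute at most $Jm_J$, where
$$m_J=\frac1J\sum_kD_k\,\mathbf 1\{\sigma_r<D_k<\sigma_{r-1}\}.$$

(ii) $X_k\le\gamma$. Then $X_k\le\eta\sigma_{r-1}\le\eta D_k$, so these rounds contribute at most $2\eta J$.

(iii) $\Lambda_{J,k}<G_{k-J}+c$. Here $G_k-G_{k-J}\ge X_k>\gamma$, so Improve has failed. The sequence $G$ is fixed by the conditioning. Lemma 1 bounds the expected contribution by $\eta\sum_k(G_k-G_{k-J})\le\eta J$.

(iv) $F_{k-WJ}-G_{k-J}\ge c/2$. If such a round exists, monotonicity gives $F_{i-J}-G_i\ge c/2$ for all $i\in[k-(W-1)J,\,k-J]$. Hence $S\ge(W-2)Jc/2\ge J$. These rounds contribute at most $J$ in total, which is cancelled by the term $-S$ in (7).

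(v) All other loud rounds. Here $F_k\ge G_{k-J}+c$ and the inequality in (iv) fails, so $F_k-F_{k-WJ}\ge c/2$. Also $F_{k+J}-F_k\ge X_k>\gamma>c/2$. Thus $k$ belongs to
$$I_J=\{k:\ F_k-F_{k-WJ}\ge c/2,\ \ F_{k+J}-F_k\ge c/2\},$$
and these rounds contribute at most $|I_J|$.

Adding the contributions and removing the conditioning gives
$$\frac1J\,\mathbb E\big[\Phi(x)-\pi^\star\Phi\big]\le4\eta+\mathbb E\Big[m_J+\frac{|I_J|}J\Big].\tag{8}$$

**Step 3: averaging over scales.** Give $J\in\mathcal J_r$ the weight $w_J=1/(T|\mathcal J_r|)$. The sequence $F$ is the same at every scale.

Lemma 5(a), applied within each group, gives $\sum_Jw_J|I_J|/J\le\eta$. Lemma 5(b), applied to one uniformly chosen scale from each group, gives $\sum_Jw_Jm_J\le4/T\le\eta$. Hence (8) yields
$$\sum_J\frac{w_J}J\,\mathbb E\big[\Phi(x)-\pi^\star_J\Phi\big]\le6\eta,\tag{9}$$
where $\pi^\star_J$ is the restriction of $\pi^\star$ to $J$ levels.

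**Step 4: induction on the height.** We claim that $\mathbb E\Phi(x)\le6\eta h$ at height $h$. For $h<\bar J$ we have $\Phi=0$. Otherwise, (9) and the induction hypothesis give
$$\mathbb E\Phi(x)\sum_J\frac{w_J}J\le6\eta+\sum_J\frac{w_J}J\,6\eta(h-J)=6\eta h\sum_J\frac{w_J}J,$$
which proves the claim.

Take $k=\lceil\delta H/\log K\rceil$. By monotonicity, the root satisfies $\mathbb E[V^\star-L_k]\le6\eta H/k\le\varepsilon$. By (5), the cost is at most $K^{\bar J+1}e^{3\delta H}$, which is below $e^{4\delta H}$ for large $H$. ∎

Applying Theorem 2 to blocks of constant length makes the dependence on the accuracy polynomial. The proof is in Appendix E.

**Theorem 3.** For every $\delta>0$ there are $C,q$ such that, for all $H\ge1$ and $\varepsilon\in(0,1)$, at most $Ce^{\delta H}\varepsilon^{-q}$ queries on a spread tree of height $H$ give a policy with $\mathbb EV^{\widehat\pi}\ge V^\star-\varepsilon$.

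### 4.2 Monte-Carlo Tree Search

**Theorem 4 (Upper bound).** For all $K\ge2$, $M\ge1$ and $\delta>0$ there are $C,q$ such that, for all $H\ge1$ and $\varepsilon\in(0,1/2)$,
$$n_3(H,\varepsilon)\le C(\lambda+\delta)^H\varepsilon^{-q}.$$

*Proof.* We associate a spread tree with the MDP, and then answer queries on it with trajectories. Let $\delta'>0$, and fix an integer $t\ge1$ with $2^{1/t}\le e^{\delta'}$.

**Step 1: an empirical tree.** Attach to every history–action pair an i.i.d. sequence of successors, and to every complete history an i.i.d. sequence of returns. The $i$-th visit reads the $i$-th term. Put
$$\zeta=\frac{\varepsilon}{2MH^2},\qquad m=\big\lceil\zeta^{-2}\log(6(KM)^H/\varepsilon)\big\rceil.$$
The first $m$ terms of these sequences define empirical probabilities $\widehat P$ and empirical leaf rewards. They are defined on the whole tree, including nodes that are never visited.

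Let $\mathcal E$ be the event that all these estimates are within $\zeta$ of their means. There are at most $3(KM)^H$ of them, so Hoeffding's inequality gives $\mathbb P(\mathcal E)\ge1-\varepsilon$. On $\mathcal E$, the true and empirical values of every policy differ by at most $HM\zeta/2+\zeta\le\varepsilon$.

**Step 2: copies.** Consider a node at one of the depths $t,2t,\dots$. Let $u$ be its empirical probability given its ancestor $t$ levels above. Replace the node by $\lceil\lambda^tu\rceil$ equally likely copies of its subtree. This does not change the optimal value.

Each action now has at most $B=M\lambda^t$ successors. Each path across a complete stage of $t$ levels has probability at most $\lambda^{-t}$. Therefore $P(y|x)\le\lambda^{2t}K^{-j}$ for nodes $j$ levels apart.

Under a deterministic policy, one stage multiplies the number of reachable nodes by at most $\lambda^t+M^t\le2\lambda^t$. The number of reachable nodes at any depth is thus at most
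$$N=(2\lambda^t)^{\lceil H/t\rceil}\le2\lambda^t\,e^{\delta'H}\lambda^H.$$

**Step 3: pruning.** Call a node *rare* in either of two cases:

- the transition leading to it had $\widehat P<\varepsilon/(MH)$ before copying;
- its probability from the root is below $\varepsilon/N$ after copying.

A deterministic policy meets a node of each kind with probability at most $\varepsilon$.

Replace the subtree of every first rare node on a path by a known subtree of the same height, with zero rewards and $K$ equally likely successors per action. Use such subtrees, with probability zero, to pad every action to $B$ successors. The result is a spread tree with $A=\lambda^{2t}$. On $\mathcal E$, its optimal value $V^\circ$ satisfies $|V^\circ-V^\star|\le3\varepsilon$.

**Step 4: answering queries.** Run the algorithm of Theorem 3 with $\delta'$ on this tree. Query its output $\widehat\pi$ once more, and let $\widehat V$ be the value of $\widehat\pi$ in this tree. Let $Q$ bound the number of queries, and put
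$$m'=\max\{m,\ 4\log(Q(H+1)N/\varepsilon)\}.$$

We answer a query in batches $i=0,\dots,H$, each of $\lceil4Nm'/\varepsilon\rceil$ trajectories. In batch $i$, we follow the queried policy up to and including its action at depth $i$, choosing among copies uniformly. The earlier batches have revealed the part of the tree needed for this. After depth $i$, or after a rare or unlisted successor, we play arbitrarily.

Consider a node at depth $i$ that is consistent with the policy and has no rare node on its path, itself included. On $\mathcal E$, each transition on this path has true probability at least $(1-\frac1{2H})\widehat P$. So each trajectory of the batch reaches the node with probability at least $\varepsilon/(2N)$.

Whether these transition bounds hold is determined before the batch starts. Chernoff's bound then shows that the node receives fewer than $m$ visits with probability at most $e^{-m'/4}$. By a union bound, all queries are answered exactly and $\mathcal E$ holds, except with probability at most $2\varepsilon$.

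**Step 5: conclusion.** With exact answers, $\widehat V\le V^\circ$ and $\mathbb E[V^\circ-\widehat V]\le\varepsilon$. We play $\widehat\pi$ in the MDP as in Step 4. On $\mathcal E$, its true value is at least $\widehat V-\varepsilon$, because returns are nonnegative. Both expectations in (3) are therefore at most $7\varepsilon$.

The number of trajectories is $Q(H+1)\lceil4Nm'/\varepsilon\rceil$. This is at most $e^{2\delta'H}\lambda^H$ times a polynomial in $H/\varepsilon$. It remains to replace $\varepsilon$ by $\varepsilon/7$ and to choose $\delta'$ with $e^{3\delta'}\lambda\le\lambda+\delta$. ∎

**Theorem 5 (Lower bound).** Fix $K\ge2$, $M\ge1$, $\varepsilon\in(0,1/2)$ and $1\le\lambda'<\lambda$. For all large $H$, both $n_1(H,\varepsilon)$ and $n_2(H,\varepsilon)$ exceed $(\lambda')^H$.

*Proof.* Fix a small $\eta>0$. We construct priors $\mu_0,\mu_1$ on undiscounted MDPs of depth $H$ with terminal rewards in $\{0,1\}$. They will satisfy:

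- $\mathbb E_{\mu_0}V^\star\le\eta$ and $\mathbb E_{\mu_1}V^\star\ge1-\eta$;
- for any algorithm using $n\le(\lambda')^{H+1}$ trajectories, the two laws of its observations are within total variation distance $\tau_H$, where $\tau_H\to0$.

*The case $\lambda=K$.* This case is classical. Take a deterministic tree whose rewards are all zero under $\mu_0$. Under $\mu_1$, one uniformly chosen leaf has reward one. The distance is at most $n/K^H$.

*The case $\lambda=M$.* Choose $d$ with $(\lambda')^{d+1}<M^d$. Let $\ell_0,\dots,\ell_d$ be the Lagrange polynomials for the points $0,1/d,\dots,1$. For $0<\theta<1/d$, consider the signed measure with mass $1$ at $\theta$ and mass $-\ell_i(\theta)$ at $i/d$. It annihilates all polynomials of degree at most $d$.

Its positive and negative parts, once normalized, are laws $\nu_1,\nu_0$ on $[0,1]$ with the same first $d$ moments. As $\theta\to0$, both $\nu_1(\{\theta\})$ and $\nu_0(\{0\})$ tend to one. Fix $\theta$ so that both exceed $1-\eta/2$. Then fix $j$ with $(1-\theta)^{K^j}\le\eta/2$.

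The first $H-j$ transitions generate a uniform word $w\in[M]^{H-j}$, whatever the actions. The last $j$ actions choose one of $K^j$ arms belonging to $w$. Under $\mu_b$, each word independently receives a parameter $\theta_w\sim\nu_b$. The rewards of its arms are then drawn once and for all, independently, from $\mathrm{Bernoulli}(\theta_w)$. The bounds on $\mathbb EV^\star$ follow.

The sequence of words is independent of the MDP and of the algorithm. Condition on a sequence in which no word appears more than $d$ times. The probability of any record of rewards is then a product of terms $\int x^u(1-x)^v\,\nu_b(dx)$ with $u+v\le d$, so it does not depend on $b$. Some word appears more than $d$ times with probability at most $n^{d+1}/M^{(H-j)d}$, which tends to zero.

*The two criteria.* Since $\widehat V\in[0,1]$, criterion (1) would imply $1-2\eta-2\varepsilon\le\tau_H$. This is false for small $\eta$ and large $H$.

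For criterion (2), let the $K$ root actions lead to independent MDPs of depth $H-1$. One uniformly chosen action uses $\mu_1$, and the others use $\mu_0$. Compare this with the case where all actions use $\mu_0$. The algorithm selects the special action with probability at most $1/K+\tau_{H-1}$. Its expected regret is therefore at least $1-1/K-(K+1)\eta-\tau_{H-1}$, which exceeds $\varepsilon$ for small $\eta$ and large $H$. ∎

**Corollary (Optimal exponential rate).** For fixed $K\ge2$, $M\ge1$ and $\varepsilon\in(0,1/2)$,
$$\lim_{H\to\infty}n_i(H,\varepsilon)^{1/H}=\max(K,M),\qquad i=1,2,3.$$
The same limit holds for accuracies $\varepsilon_H\to0$ with $\log(1/\varepsilon_H)=o(H)$.

**Remark 1.** Taking $\varepsilon_H=\varepsilon/H$ covers the usual episodic convention, in which every step has a reward in $[0,1]$. When $M\le K$, random transitions leave the exponential rate of deterministic search unchanged.

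**Remark 2.** Suppose $M\ge2$, transitions are uniform, all histories lead to distinct states, and all rewards are zero. If unvisited leaves are valued at one, the optimistic root value is at least the fraction of unvisited leaves. Driving it below $\varepsilon$ takes $(1-\varepsilon)(KM)^H$ trajectories, even with known transitions. Algorithm 1 avoids this cost by maintaining only lower bounds.

## 5 Conclusion

For fixed branching and fixed accuracy, the cost of planning from trajectories grows with the larger of the two branching factors. An algorithm can therefore be correct on every tree while visiting an exponentially small fraction of the $(KM)^H$ possible leaves, provided $M\ge2$.

The constants from Table 1 are astronomically large, so we do not propose the algorithm for practical use. We also do not obtain this base together with the rate $n^{-1/2}$. The corollary does not cover $K$ or $M$ growing with $H$, or accuracies that are exponentially small in $H$. Natural next questions are the size of the $o(H)$ term and the corresponding rate for two-player games.

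# Supplementary Material

## A Outline

Appendix B collects the notation, and Appendix C proves four supporting lemmas. Appendix D proves Theorem 1 and Lemma 1 from these lemmas alone. Appendix E derives Theorem 3 from Theorem 2.

## B Notations

| Notation | Description |
|---|---|
| $A,B$ | constants of a spread tree |
| $N_j$ | bound on the number of $j$-policies |
| $\pi f$ | mean of $f$ over the endpoints of $\pi$ |
| $U_k,\ L_k,\ Z_k$ | round-$k$ estimates for Theorems 1, 2 and 3 |
| $\Delta,\ \pi^\theta$ | accumulated gap and truncated policy (Lemma 4) |

## C Supporting Lemmas

The first lemma is the standard bound for exponential weights.

**Lemma 2.** Let $\Pi$ have at most $N\ge2$ elements, and put $\beta=2\sqrt{\log N/\sigma}$. At each of finitely many steps $k$, $\mathrm{Hedge}(\sigma)$ draws $\pi_k\in\Pi$ with probability proportional to $\exp(\beta\sum_{i<k}z_i(\pi))$. Suppose that $z_k:\Pi\to[0,\sigma]$ is determined before this draw, and that $\sum_k\max z_k\le2$ surely. Then, for every $\pi\in\Pi$,
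$$\mathbb E\sum_k\big(z_k(\pi)-z_k(\pi_k)\big)\le\sqrt{\sigma\log N}.$$

*Proof.* Let $\bar z_k$ be the conditional mean of $z_k(\pi_k)$. By Hoeffding's lemma, step $k$ increases the logarithm of the total weight by at most $\beta\bar z_k+\beta^2(\max z_k)^2/8$. This logarithm starts at no more than $\log N$ and ends at no less than $\beta\sum_kz_k(\pi)$. Since $\sum_k(\max z_k)^2\le2\sigma$,
$$\sum_k\big(z_k(\pi)-\bar z_k\big)\le\frac{\log N}\beta+\frac{\beta\sigma}4=\sqrt{\sigma\log N}.$$
Taking expectations gives the result. ∎

**Lemma 3.** In a spread tree, let $\mathcal S$ be a set of endpoints of one $j$-policy at $x$, with total probability $u$. Let $\eta\in(0,1)$, and draw $s\ge(j+1)KA/\eta^3$ independent uniformly random $j$-policies. With probability at least $u-\eta$, one of them has an endpoint in $\mathcal S$.

*Proof.* We may assume $u\ge\eta$. For one random policy $\rho$, put $Y=K^j\rho\mathbf 1_{\mathcal S}$. Then $\mathbb EY=u$.

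Consider two points of $\mathcal S$ whose deepest common ancestor lies $i$ levels below $x$. Their paths share at most $i+1$ decisions. So both are endpoints of $\rho$ with probability at most $K^{-2j+i+1}$.

The sum of $P(y|x)P(y'|x)$ over such pairs is at most $\sum_vP(v|x)^2\le AK^{-i}$. Here $v$ ranges over the nodes of the given policy that lie $i$ levels below $x$. Summing over $0\le i\le j$ gives $\mathbb EY^2\le(j+1)KA$.

By Chebyshev's inequality, the mean of $s$ independent copies of $Y$ is zero with probability at most $(j+1)KA/(su^2)\le\eta$. ∎

For the next lemma, consider a block with root $x$ and a function $f$ on its last level. Let $b$ be the optimal value function of the block with terminal reward $f$. The *gap* of an action $a$ at a node $v$ is
$$b(v)-\sum_{v'}P(v'|v,a)\,b(v')\ge0.$$
Let $\Delta(y)$ be the sum of the gaps on the path from $x$ to $y$. By telescoping,
$$\pi f=b(x)-\pi\Delta\qquad\text{for every }\pi.\tag{10}$$

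Given $\theta>0$, let $\pi^\theta$ follow $\pi$ as long as the accumulated gap, including that of the next action, is at most $\theta$. Afterwards it plays only actions with zero gap.

**Lemma 4.** If $g\ge f$, then
$$\pi^\theta g\ge b(x)-\theta+\pi\big[(g-f+\theta-\Delta)\mathbf 1\{\Delta\le\theta\}\big].$$

*Proof.* By (10), $\pi^\theta g=b(x)-\theta+\pi^\theta(g-f+\theta-\Delta)$. The last integrand is nonnegative on the endpoints of $\pi^\theta$. These include all endpoints of $\pi$ with $\Delta\le\theta$. ∎

**Lemma 5.** Let $F:\mathbb Z\to[0,1]$ be nondecreasing, with $F_k=0$ for $k\le0$.

(a) For $c>0$ and an integer $W\ge1$, let
$$I_J=\{k:F_k-F_{k-WJ}\ge c/2,\ F_{k+J}-F_k\ge c/2\}.$$
Then $\sum_J|I_J|/J\le4(W+1)/c$, where the sum is over all powers of two.

(b) Let $J_1<\dots<J_T$ be powers of two, and let $\sigma_0\ge\dots\ge\sigma_T>0$. With $D^r_k=F_{k+J_r}-F_{k-J_r}$,
$$\sum_{r=1}^T\frac1{J_r}\sum_kD^r_k\,\mathbf 1\{\sigma_r<D^r_k<\sigma_{r-1}\}\le4.$$

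*Proof.* (a) For $i\ge1$, let $t_i=\min\{k:F_k\ge ic/2\}$ whenever this set is nonempty. Take $k\in I_J$, and put $i=\lfloor2F_k/c\rfloor$. Then $1\le i\le2/c$ and
$$k-WJ<t_i\le k<t_{i+1}\le k+J.$$
So $I_J$ is covered by the intervals $[t_i,t_{i+1})$ whose length $d_i$ is at most $(W+1)J$. For each $i$, the sum of $d_i/J$ over powers of two $J\ge d_i/(W+1)$ is at most $2(W+1)$. Summing over $i$ proves the bound.

(b) Give each integer $t$ the mass $F_t-F_{t-1}$. Then $D_k^r$ is the mass of the window $(k-J_r,k+J_r]$. The total mass is at most one, so it suffices to show that each $t$ is counted with total coefficient at most $4$.

Let $r$ be the first index for which some window $\mathcal W$ of scale $J_r$ contains $t$ and has mass above $\sigma_r$. If there is no such index, $t$ is never counted. Indices below $r$ contribute nothing, and index $r$ contributes at most $2$.

For $r'>r$, a window of scale $J_{r'}$ that contains $\mathcal W$ has mass above $\sigma_r\ge\sigma_{r'-1}$, so it is not counted. At most $2J_r$ windows of that scale contain $t$ without containing $\mathcal W$. The later indices therefore contribute at most $\sum_{r'>r}2J_r/J_{r'}\le2$. ∎

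## D The power mean guarantee

**Proof of Theorem 1.** Put $\eta=\gamma\delta/(9\log K)$. Choose $j$ so large that $s=\lceil(j+1)KA/\eta^3\rceil$ satisfies $s+2\le e^{\delta j/3}$. Then put
$$\sigma=\frac{\eta^2}{\log N_j},\qquad\alpha=\frac{\eta\sigma}{j\log B}.$$

Write $H=h_0+nj$ with $0\le h_0<j$. We define estimates $U_k$ at the heights $h_0+ij$, with $U_0=0$. At height $h_0$, let $U_k=V$ for all $k\ge1$.

At a higher node $x$, use the estimates $j$ levels below to define
$$\bar G_k=\max_\pi\pi U_k,\qquad D_k=\bar G_k^{\,\alpha}-\bar G_{k-1}^{\,\alpha}.$$
Draw uniformly random $j$-policies $\rho_1,\dots,\rho_s$. In round $k$, draw $\pi_k$ from $\mathrm{Hedge}(\sigma)$ with gains
$$z_k(\pi)=\big((\pi U_k)^\alpha-\bar G_{k-1}^{\,\alpha}\big)_+\,\mathbf 1\{D_k\le\sigma\},$$
and set
$$U_k(x)=\max\{\bar G_{k-1},\ \pi_kU_k,\ \rho_1U_k,\dots,\rho_sU_k\}.$$
By induction, $\bar G_{k-1}\le U_k(x)\le\bar G_k$, so the estimates are nondecreasing. Also $\sum_kD_k\le1$.

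Condition on the random bits below $x$, and consider the rounds $k\le p$.

*Rounds with $D_k\le\sigma$.* Jensen's inequality gives $\pi^\star(U_k^\alpha)\le(\pi^\star U_k)^\alpha$. Therefore
$$\pi^\star(U_k^\alpha)-U_k(x)^\alpha\le z_k(\pi^\star)-z_k(\pi_k).$$
By Lemma 2, the sum over these rounds has expectation at most $\eta$.

*Rounds with $D_k>\sigma$.* There are at most $1/\sigma$ of them. On the endpoints of $\pi^\star$, put
$$\varphi(y)=\big(P(y|x)U_k(y)\big)^\alpha\le\bar G_k^{\,\alpha}.$$
We have $1-u^\alpha\le\alpha\log(1/u)$, and the law of the endpoint has entropy at most $j\log B$. Hence
$$\pi^\star\varphi\ge\pi^\star(U_k^\alpha)-\alpha j\log B=\pi^\star(U_k^\alpha)-\eta\sigma.$$

If $y$ is an endpoint of some $\rho_i$, then $U_k(x)^\alpha\ge\varphi(y)$. Apply Lemma 3 to the sets $\{\varphi>\bar G_{k-1}^{\,\alpha}+v\}$ and integrate over $v\in[0,D_k]$. This gives
$$\mathbb E\,U_k(x)^\alpha\ge\bar G_{k-1}^{\,\alpha}+\pi^\star(\varphi-\bar G_{k-1}^{\,\alpha})_+-\eta D_k\ge\pi^\star(U_k^\alpha)-\eta\sigma-\eta D_k.$$
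These rounds lose at most $2\eta$ in total.

Each block therefore loses at most $3\eta$. At height $h_0$ we have $V^\alpha\ge V$. Induction on the number of blocks gives, at the root,
$$p\,\mathbb E\,U_p^\alpha\ge\sum_{k\le p}\mathbb E\,U_k^\alpha\ge pV^\star-3\eta n.$$
Taking $p=\lceil3\eta n/\gamma\rceil$ proves the guarantee.

For the cost, we obtain the rounds before $k$ by (P2), and use (P1) $s+1$ times in round $k$. With $i$ counting blocks,
$$\mathrm{cost}(i,k)\le K^j\mathrm{cost}(i-1,k-1)+(s+1)\,\mathrm{cost}(i-1,k).$$
Since $\mathrm{cost}(0,k)\le K^j$ and $\mathrm{cost}(i,0)\le1$, we get $\mathrm{cost}(i,k)\le K^{j(k+1)}(s+2)^i$. The total is at most $K^{2j}e^{2\delta H/3}$, which is below $e^{\delta H}$ for large $H$. ∎

**Proof of Lemma 1.** Let $\alpha$ be given by Theorem 1 for $(\delta/2,\gamma/6)$. Put
$$\theta=\tfrac12(\gamma/6)^{1/\alpha},\qquad c=\theta\gamma/2.$$
Compute $b$ and $\Delta$ from $f$. The block is a spread tree when given the rewards
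$$R=(g-f)\mathbf 1\{\Delta\le\theta\}.$$

Run the algorithm of Theorem 1 on this tree $\lceil(6/\gamma)\log(1/\eta)\rceil$ times, independently. For each output $\pi$, evaluate $\pi^\theta g$. Let $\Lambda$ be the largest of these numbers and $b(x)$. For large $J$, this reads $g$ along at most $e^{\delta J}$ policies.

Suppose that $\pi^\star g\ge\pi^\star f+\gamma$. If $\pi^\star\Delta\ge c$, then (10) gives $\Lambda\ge b(x)\ge\pi^\star f+c$.

Otherwise, Markov's inequality gives $\pi^\star\mathbf 1\{\Delta>\theta\}\le\gamma/2$, so $\pi^\star R\ge\gamma/2$. Each run then satisfies $\mathbb E(\pi R)^\alpha\ge\gamma/3$. It follows that $(\pi R)^\alpha\ge\gamma/6$, that is, $\pi R\ge2\theta$, with probability at least $\gamma/6$.

With probability at least $1-\eta$, this happens in some run. For that run, Lemma 4 gives $\pi^\theta g\ge b(x)+\theta\ge\pi^\star f+c$. ∎

## E Polynomial dependence on the accuracy

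**Proof of Theorem 3.** We may assume $\delta<1$, and we prove the claim with $3\delta$ in place of $\delta$. Put $\eta=\delta/(14\log K)$. Choose $J$ so large that:

- Theorem 2 applies at height $J$ with parameters $(\delta,\eta^6)$;
- $AK^{-J}\le\eta^2$;
- $e^{\delta J}\ge2$.

Write $H=h_0+nJ$ with $0\le h_0<J$. We construct nondecreasing estimates $Z_k$ such that every node $x$ at height $h_0+iJ$ satisfies
$$\|V(x)-Z_k(x)\|_2\le e^{14\eta i-k}.\tag{11}$$
The norm is taken over the random bits. Put $Z_0=0$, and put $Z_k=V$ at height $h_0$ for $k\ge1$. Then (11) holds when $i=0$ or $k=0$.

**Construction.** Let $i,k\ge1$. On the nodes $J$ levels below $x$, write
$$f=Z_{k-1},\qquad g=Z_k,\qquad X=V-f.$$
Put $\Gamma=e^{14\eta(i-1)-(k-1)}$. By induction, $\|X(y)\|_2\le\Gamma$ and $\|V(y)-g(y)\|_2\le\Gamma/e$.

Compute $b$ and $\Delta$ from $f$. With $\kappa=\Gamma/\eta$ and $\theta=\Gamma/\eta^2$, define
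$$R=\frac{\min\{g-f,\kappa\}+\theta-\Delta}{\kappa+\theta}\,\mathbf 1\{\Delta\le\theta\}\in[0,1].$$
Apply Theorem 2 to the block with rewards $R$, and let $\pi$ be its output. Set
$$Z_k(x)=\max\{b(x),\ \pi^\theta g\}.$$
This number lies between $\max_{\pi'}\pi'Z_{k-1}$ and $\max_{\pi'}\pi'Z_k$, so the estimates are nondecreasing.

**Error.** The variable $\xi=\max_{\pi'}\pi'R-\pi R$ lies in $[0,1]$ and has mean at most $\eta^6$. Hence $\|\xi\|_2\le\eta^3$. Since $g-f\le X$, we have pointwise
$$(\kappa+\theta)R\ge g-f+\theta-\Delta-(X-\kappa)_+-\kappa\mathbf 1\{\Delta>\theta\}.$$

By (10), $\pi^\star\Delta=b(x)-\pi^\star f\le\pi^\star X$. Markov's inequality then gives $\kappa\,\pi^\star\mathbf 1\{\Delta>\theta\}\le\eta\,\pi^\star X$. Lemma 4 gives $\pi^\theta g\ge b(x)-\theta+(\kappa+\theta)(\pi^\star R-\xi)$. Combining these bounds with (10),
$$0\le V(x)-Z_k(x)\le\pi^\star(V-g)+\pi^\star(X-\kappa)_++\eta\,\pi^\star X+(\kappa+\theta)\xi.$$

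The first, third and fourth terms have norms at most $\Gamma/e$, $\eta\Gamma$ and $2\eta\Gamma$.

The second term has mean at most $\Gamma^2/\kappa=\eta\Gamma$. The variables $X(y)$ depend on disjoint subtrees, so they are independent. The variance of the second term is therefore at most
$$\Gamma^2\sum_yP(y|x)^2\le AK^{-J}\Gamma^2\le\eta^2\Gamma^2,$$
where $y$ ranges over the endpoints of $\pi^\star$. Its norm is thus at most $2\eta\Gamma$.

The total is at most $(1+5e\eta)\Gamma/e\le e^{14\eta}\Gamma/e$, which proves (11).

**Cost.** By (P1) and (P2),
$$\mathrm{cost}(i,k)\le K^J\mathrm{cost}(i-1,k-1)+(e^{\delta J}+1)\,\mathrm{cost}(i-1,k),$$
with $\mathrm{cost}(0,k)\le K^J$ and $\mathrm{cost}(i,0)=1$. Since $e^{\delta J}+2\le e^{2\delta J}$, we get $\mathrm{cost}(i,k)\le K^{J(k+1)}e^{2\delta Ji}$.

Take $k=\lceil14\eta n+\log(1/\varepsilon)\rceil$. By (11), the expected error at the root is at most $\varepsilon$. The number of queries is at most $K^{2J}e^{3\delta H}\varepsilon^{-J\log K}$. ∎
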